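# Frequent Activity Creates Criminal Property Rights in Every Equilibrium: A Theory of Urban Drug Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether organized criminal groups (OCGs) that compete for drug markets come to respect each other's territory. Campana, Giovannetti, Pin and Rozzi (2025) study stationary behavior in a game of territory occupation with three OCGs. We allow any number of OCGs, Bayesian beliefs with perfect recall, and any initial condition, and we prove results that hold in all equilibria. First, let OCGs be myopic and let the revenues of areas differ by at least the cost of a collision. If the frequency of activity is below an explicit threshold, expected violence grows linearly in time. If it exceeds the threshold by more than two, the expected number of collisions over all time is finite, and every OCG almost surely becomes the sole user of one area. Second, let there be as many areas as OCGs, fix any positive discount rate, and let activity be sufficiently frequent and collisions proportionally cheap. Boundary cases aside, we then classify every area. It almost surely becomes permanent property if its revenue is close enough to both the highest and the lowest revenue, and it changes hands forever otherwise. In this regime, violence and streak lengths are the same to leading order in all equilibria, and patience weakly increases violence.

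**Keywords:** Criminal property rights | Emergence of conventions | Territorial violence | Private monitoring | Dynamic games

## 1 Introduction

No court records who may sell drugs on which street. Yet in some neighborhoods one organized criminal group (OCG) operates undisturbed, while other neighborhoods are fought over again and again. Schelling (1971) placed such exclusive control at the center of organized crime. A theory of it has to explain why rivals respect an established owner. It also has to explain how anyone becomes an established owner in the first place.

Campana, Giovannetti, Pin and Rozzi (2025), henceforth CGPR, address the first question. In their model, OCGs enter a city at rate $\eta$, look for a vacant area, and pay a cost $c$ whenever they walk into an occupied one. With three OCGs, they find that all areas are owned when $\eta$ is high and that only the middle-revenue area is owned when $\eta$ is intermediate. They study larger cities by simulation. Their OCGs maximize current returns and form beliefs from a formula built on commonly known stationary vacancy rates.

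In this paper, we address the second question. We keep the CGPR environment, but our OCGs remember everything they have seen and apply Bayes' rule. Play starts from an arbitrary situation, and equilibria may be asymmetric, mixed or non-stationary. We obtain three results.

First, for any number of myopic OCGs and at least as many areas, property rights form in every equilibrium once $\eta$ passes an explicit level. If revenues differ by at least $c$, this level is only two above the one below which lasting peace is impossible, whatever the size of the city (Proposition 1).

Second, with as many areas as OCGs and $\eta$ large relative to their number, middle-revenue areas become permanent property even while the rest of the city stays at war. This also holds in every Nash equilibrium of the game with farsighted OCGs (Proposition 2).

Third, this criterion is sharp as $\eta$ grows with $c\eta$ and the discount rate fixed. Boundary cases aside, a single graph on the areas then determines ownership, violence and streak lengths in all equilibria (Propositions 3 and 4).

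The main insight is that two accounts must balance. A rival cannot learn that an area has been vacated without walking into it. Hence, whatever the strategies, each takeover requires at least $\eta-1$ collisions on average. Rational OCGs, in turn, accept collisions only in order to move to better areas, and they can keep moving up only if takeovers keep pushing them down. This caps the number of collisions per takeover. When the cap is below $\eta-1$, both totals must be finite.

Our work belongs to the literature on possession without enforcement (Hirshleifer, 1995; Grossman, 2001). The closest result on the formation of property is that of Hafer (2006), where conflict dies out because possession comes to reveal private types. Our OCGs have identical payoffs and cannot defend an area while away. Evolutionary models show that respect for possession is a stable convention (Maynard Smith and Parker, 1976), and Hanaki, Kirman and Marsili (2011) study learning in a related search for parking spots. The ideas that very valuable assets may resist ownership and that patience may intensify conflict appear, in other models, in Allen (2002) and in Skaperdas and Syropoulos (1996).

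A second literature studies how agents spread out over resources. It analyzes specified rules (Cigler and Faltings, 2013; Zeng and Alpern, 2026) or constructs particular approximate equilibria (Boursier and Perchet, 2020). We restrict all equilibria, as Lagunoff and Matsui (1997) do for asynchronous coordination games. Our method of adding up incentive constraints under a common prior is in the spirit of Kajii and Morris (1997).

Section 2 recalls the evidence. Section 3 presents the model, treats the whole city in Subsection 3.2, and treats individual areas in Subsection 3.3. Section 4 discusses policy implications and limitations.

## 2 Empirical Motivation

**Data.** We use no new data. CGPR examine police records on 134 OCGs in the 180 areas of Merseyside, U.K., from January 2015 to April 2018. They measure an area's revenue by its count of drug-dealing offenses. They measure control by the length of *streaks*, which are spells in which all recorded OCG activity in the area belongs to one group. Violence rises with revenue, while streaks are longest at intermediate revenues. These findings are descriptive.

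**Questions.** To read this pattern as a prediction of the model, one must rule out three possibilities. OCGs that start without an agreed division might never find one. The war over rich areas might keep displacing groups into the middle ones. Finally, OCGs that care about the future might sustain other arrangements, such as taking turns. We give conditions under which none of this happens.

## 3 A Theory of the Formation of Property Rights

We say that an area *becomes property* if, from some time on, one OCG visits that area and no other, and no rival visits it. This section states and explains the results. The Supplementary Material contains the proofs.

### 3.1 The model with $N$ OCGs and $M$ areas

There are $N\ge2$ OCGs and $M\ge N$ areas, with revenues $u_1>\dots>u_M$. Each OCG alternates between *absences* from the city, which end at exponential rate $\eta$, and *stays* in one area, which end at rate $1$. We call this two-state process its *clock*.

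An absence ends with a *sortie*. The OCG chooses an order of the areas and visits them instantaneously in that order. At each occupied area it suffers a *collision* and pays $c>0$. It *lands* in the first vacant area $\ell$, earns $u_\ell$, and stays there. Violence is the number of collisions.

**Information.** At time $0$, nature draws an initial state from an arbitrary, commonly known distribution. The state specifies who is where. It also gives each OCG private information, possibly correlated across OCGs, which includes its own position and a private randomization device. Given the initial state, the clocks are independent.

After time $0$, an OCG observes only calendar time, its own clock and the outcomes of its own visits, and it forgets nothing. In particular, a collision is recorded and paid for by the intruder alone, as in the information sets and payoffs of CGPR. A strategy measurably assigns an order to each private history.

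**Equilibrium.** *Farsighted* OCGs maximize expected payoffs discounted at rate $r\in(0,\infty)$, and equilibrium means Nash equilibrium. *Myopic* OCGs, written $r=\infty$, are in equilibrium if almost surely each order maximizes the conditional expected payoff of the current sortie. In both cases, an equilibrium exists whenever the initial state, apart from the randomization devices, takes finitely many values (Lemma E.1).

### 3.2 Property rights over the whole city

Let $w$ be the largest expected payoff that a randomized order guarantees against every set of at most $N-1$ occupied areas. Define
$$\overline\eta=\frac{u_1-u_N}{c},\qquad \eta^*=\frac{u_1-w}{c}.$$
For $N=3$, $\overline\eta$ is the upper threshold of CGPR.

Clearly $w\le u_N$. Visiting the best $N$ areas in uniformly random order gives $w\ge u_N-c(N-1)/2$. Visiting them from the bottom up gives $w\ge\min_{m\le N}\{u_m-(N-m)c\}$. Hence $\overline\eta\le\eta^*\le\overline\eta+(N-1)/2$, and
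$$\eta^*=\overline\eta\quad\text{if } u_m-u_{m+1}\ge c\text{ for all } m<N.$$
Let $C(t)$ be the number of collisions up to time $t$.

**Proposition 1.** *Let OCGs be myopic and $M\ge N$. The following holds for every initial distribution and every equilibrium.*

- *If $\eta>\eta^*+2$, then*
$$\mathbb E\,C(\infty)\le\frac{N\eta^*(\eta-1)}{\eta-\eta^*-2},$$
*and almost surely $N$ areas become property, one for each OCG.*
- *If $\eta<\overline\eta$, then $\liminf_{t\to\infty}\mathbb E\,C(t)/t\ge\delta$, where $\delta>0$ depends only on $N,u,c,\eta$.*

Thus, when revenues differ by at least $c$, peace goes from impossible to inevitable within an interval of length two. No agreement or initial assignment is needed. In the ten-area city that CGPR simulate, $\overline\eta=29.4$ and $\eta^*\le29.8$. Every equilibrium there has unbounded expected violence if $\eta<29.4$, and ends in complete property rights if $\eta>31.8$.

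**Public Sorties.** Proposition 1 needs departures to be hidden, but not sorties. If every OCG also observes all sorties and their outcomes, the first part is unchanged and the second holds for all $\eta<\overline\eta+1$.

### 3.3 Property rights area by area

From now on $M=N$, as in CGPR, and $r\in(0,\infty]$, with $1/\infty=0$. Each area has its own threshold,
$$\eta_m=\Big(1+\frac1r\Big)\frac{\max\{u_1-u_m,\;u_m-u_N\}}{c}.$$
The first difference measures the owner's temptation to leave. The second measures the temptation of the poorest rival to intrude. Set $B=0$ for myopic OCGs, and otherwise
$$B=\frac Nr+4N\Big(1+\frac1r\Big)^2\,\frac{\overline\eta}{\eta}.$$

**Proposition 2.** *Let $M=N$ and $r\in(0,\infty]$, and suppose that*
$$\eta>\eta_m+B+9N+\sqrt{2N\eta}.$$
*Then, for every initial distribution and every equilibrium, area $m$ almost surely becomes property. The expected number of collisions in $m$ over all time is bounded by a constant that depends only on $N,u,c,\eta,r$.*

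Nothing is assumed about peace elsewhere. Rivals may be displaced infinitely often, but they eventually stop looking for shelter in $m$. For fixed $u,c,r$, the right-hand side grows like $\sqrt\eta$, which gives the following consequence.

**Corollary 1.** *Fix $M=N$, $u$, $c$ and $r\in(0,\infty]$. If $\eta$ is large enough, then in every equilibrium all areas almost surely become property.*

Farsighted OCGs therefore cannot sustain a perpetual rotation of the rich areas, or a perpetual feud, by any system of threats.

**Equilibrium Analysis.** Ownership and conflict coexist when $c\eta$ is comparable to the differences in revenue. We therefore consider the following regime.

> **(R)** The parameters $M=N$, $u$, $r\in(0,\infty]$ and $\kappa>0$ are fixed, and $c=\kappa/\eta$. No pair of areas satisfies $(1+1/r)|u_j-u_l|=\kappa$.

The *conflict graph* links areas $j$ and $l$ when
$$\Big(1+\frac1r\Big)|u_j-u_l|>\kappa.$$
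Let $d_m$ be the number of areas linked to $m$, and let $d_m^-$ be the number of those that are poorer than $m$. Note that $d_m=0$ exactly when $\eta>\eta_m$.

**Proposition 3.** *Under (R), there is $\eta_0=\eta_0(N,u,r,\kappa)$ such that the following holds for all $\eta\ge\eta_0$, every initial distribution and every equilibrium.*

- *If $d_m=0$, area $m$ almost surely becomes property.*
- *If $d_m\ge1$, area $m$ almost surely changes hands infinitely often.*

The areas that become property are thus exactly those with
$$u_1-\frac{r}{1+r}\,c\eta\;<\;u_m\;<\;u_N+\frac{r}{1+r}\,c\eta,$$
where $r/(1+r)=1$ for myopic OCGs. Chance and the choice of equilibrium may affect who owns an area, but they do not affect which areas are owned. For three myopic OCGs, $\eta_1=\eta_3$ and $\eta_2$ are the two thresholds of CGPR.

**Violence Levels and Streak Length.** Let $V_m$ be the expected number of collisions in $m$ up to time $t$, divided by $t$. Let the mean streak $R_m$ be the expected number of landings in $m$ up to $t$, divided by the expected number of changes of hands. The next statement applies to both the upper and the lower limits of these ratios as $t\to\infty$.

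**Proposition 4.** *Under (R), as $\eta\to\infty$, uniformly over initial distributions and equilibria:*

- *$V_m=d_m^-+o(1)$;*
- *$R_m=(1+o(1))\,\eta/d_m$ if $d_m\ge1$, and $R_m=\infty$ if $d_m=0$.*

Intuitively, an attempt on a richer area costs about $c$ and succeeds with probability about $1/\eta$. Success brings the revenue difference now and at later sorties, which explains the factor $1+1/r$. An OCG therefore nearly always tries every richer area linked to its own. When it succeeds, the displaced group typically has to take the area it left.

Since $d_m^-$ is nondecreasing in revenue, violence concentrates in the richest areas. When some but not all areas are owned, streaks are finite at both ends of the ranking and infinite in the middle. This is qualitatively the Merseyside pattern.

**Comparative Statics.** Lowering $\kappa$ or $r$ can only add links.

**Corollary 2.** *Under (R), total violence $\sum_mV_m$ converges to the number of links. This limit weakly increases, and the set of owned areas weakly shrinks, when $\kappa=c\eta$ falls or when OCGs become more patient.*

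## 4 Discussion

Under our assumptions, criminal property rights are an unavoidable outcome of rational play. They require only that OCGs return often and that rivals cannot see them leave. This has three implications for policy.

First, temporary and permanent interventions differ. The initial state in Proposition 1 is arbitrary, so it can be the situation at the end of a crackdown. If activity then returns to a level above $\eta^*+2$, myopic OCGs rebuild their property rights. The bound on the ensuing violence does not depend on the length or severity of the crackdown. In regime (R), a permanent reduction in activity that adds a link raises violence for good. The warning of CGPR about such reductions then applies to every equilibrium.

Second, low violence is ambiguous. Poor contested areas with $d_m^-=0$ see almost no collisions, just like owned areas. Streaks tell the two apart.

Third, stable organizations need not be more peaceful. Here a longer horizon raises the value of a conquest, and retaliation is too rarely successful to offset this.

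Our results have limits. We do not settle the interval $\overline\eta\le\eta\le\eta^*+2$ in Proposition 1. Propositions 2–4 require $M=N$ and a value of $\eta$ that is large relative to $N$ and $1/r$. They cover neither the value $\eta=10$ in the CGPR simulation nor a direct calibration to Merseyside. For farsighted OCGs, they also rely on incumbents not observing failed intrusions. Whether observed intrusions allow deterrence is an open question.

## Supplementary Material

### A. Takeovers require collisions

The *home* of an OCG is the last area it has occupied since time $0$, if any. A vacant area is *claimed* by its last occupant if that OCG left after time $0$ and has made no sortie since. Other vacant areas are *unclaimed*. A *takeover* is a landing in an area claimed by a rival. A *move* is a landing away from home by an OCG that has a home.

All counts refer to a finite interval $[0,t]$, so their expectations are finite. We write $C_j$ and $T_j$ for the collisions and takeovers in area $j$, and $C$ and $T$ for their totals. We write $Y$ for the number of moves and $D$ for the number of sorties made while the OCG's home is occupied. If an absent OCG no longer claims its home, the first landing there after it left was a takeover. Hence $D\le T$.

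An absent OCG makes a sortie at rate $\eta$. So the expected sum of any quantity over its sorties equals $\eta$ times the time integral of the expected value that the quantity would take in a sortie at that time, on the event that the OCG is absent. We call this the *rate formula*.

**Lemma A.1.** *For arbitrary strategies:*

*(i) If $\eta>1$, then $\mathbb E T_j\le\mathbb E C_j/(\eta-1)$. This remains true if both sides count only sorties made by the claimant of a given area $m\neq j$.*

*(ii) For all $\eta>0$ and $x>0$, $\mathbb E T\le xe^x\,\mathbb E C+Nte^{-\eta x}$.*

*Proof.* Fix OCGs $i\ne k$ and a time $v$. Let $Z$ indicate that $i$ is absent just before $v$ and that a sortie at $v$ would reach $j$. For the variant, require also that $i$ claims $m$.

For $s<v$, condition on a history up to $s$ in which $k$ is in $j$, and on the clocks of all other OCGs. Compare two continuations:

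- $k$ leaves at $s$ and remains absent until $v$, which has density $e^{-\eta(v-s)}\,ds$;
- $k$ stays until $v$, which has probability $e^{-(v-s)}$.

Until someone visits $j$, all other OCGs observe and do the same things in both. So the event that nobody visits $j$ during $(s,v)$ is the same in both, and on this event so is $Z$. Moreover, $k$ claims $j$ at $v$ exactly when, for a unique $s$, the first continuation occurs with no such visit. Therefore
$$\mathbb E[Z;\,k\text{ claims }j\text{ at }v]=\int_0^v e^{-(\eta-1)(v-s)}\,\mathbb E[Z;\,k\text{ stays in }j\text{ unvisited on }(s,v)]\,ds.$$
The last expectation is at most $\mathbb E[Z;\,k\text{ is in }j\text{ at }v]$. Summing over $i,k$ and applying the rate formula gives (i).

For (ii), restrict the integral to $v-s\le x$. This bounds the expected number of takeovers within time $x$ of the departure by $xe^x\,\mathbb EC$. Each other takeover falls in a separate absence longer than $x$. The expected number of such absences begun in $[0,t]$ is at most $Nte^{-\eta x}$. ∎

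### B. Proof of Proposition 1

Constants $b_1,b_2,\dots$ depend only on $N,u,c,\eta$.

**Lemma B.1.** *In every myopic equilibrium, $\mathbb EY\le b_1(1+\mathbb EC+\mathbb ET)$.*

*Proof.* Let $g>0$ be the smallest gap between revenues. Consider the sorties whose order begins with an area poorer than home. Let $F$ count those at which this area and the home are both vacant.

Putting the home first gains at least $g$ at the sorties counted by $F$. It loses at most $c$ if the home is occupied. In the remaining case the original order has a collision, and the change loses at most $u_1-u_M$. Optimality gives
$$g\,\mathbb EF\le c\,\mathbb ED+(u_1-u_M)\,\mathbb EC.$$
There are at most $C+D+F$ moves to poorer areas. An OCG makes at most $M-1$ consecutive moves to richer areas. So $Y\le M(C+D+F)+NM$, and $D\le T$ completes the proof. ∎

**First part.** Let a sortie land in $\ell$ after $K$ collisions. At an OCG's first sortie, optimality gives $\mathbb E[u_\ell-cK]\ge w$, conditionally on its information.

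At a later sortie, the OCG could try its home $h$ first and then use the randomized order that guarantees $w$. This pays $u_h$ if $h$ is vacant, and at least $w-c$ in expectation otherwise. Since $u_h-w+c\le c(\eta^*+1)$, we have, again conditionally,
$$c\,\mathbb EK\le\mathbb E[u_\ell-u_h]+c(\eta^*+1)\,\mathbb P(h\text{ is occupied}).$$

Sum over the OCG's sorties in $[0,t]$. Each landing is the home at the next sortie, so the revenue terms telescope to at most $u_1-w=c\eta^*$. Summing over OCGs and using $D\le T$ and Lemma A.1,
$$\mathbb EC\le N\eta^*+(\eta^*+1)\,\mathbb ED\le N\eta^*+\frac{\eta^*+1}{\eta-1}\,\mathbb EC.$$
Rearranging and letting $t\to\infty$ gives the stated bound.

By Lemmas A.1 and B.1, there are almost surely finitely many collisions, takeovers and moves. So from some time on, every OCG goes straight home. Two OCGs that did so with the same home would keep taking it over from each other. Hence the homes are distinct, and each becomes property.

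**Second part.** Divide time into windows of length $L\ge1$. Call a window *calm* if every OCG has a home at its start, every OCG makes a sortie in it, and it contains no collision, takeover or move. In a calm window everyone goes straight home, and the homes are distinct by the argument just given. Fix a window, and let $q$ be the probability that it is not calm.

At each sortie from a home with revenue at most $u_N$, consider an alternative order that begins with area $1$ and then the home. Let $G$ be the sum, over these sorties in the window, of the alternative payoff minus the actual payoff, evaluated along the actual play. Optimality gives $\mathbb EG\le0$.

If all OCGs start the window with distinct homes, let $G^*$ be the same sum in the fictitious play where the clocks are unchanged and everyone goes straight home. Otherwise let $G^*=0$. Then $G=G^*$ in a calm window.

Put $a=\eta/(1+\eta)$. Among $N$ distinct homes, at least one has revenue at most $u_N$. Consider any OCG with such a home in the fictitious play. Up to errors that decay exponentially from the start of the window, it makes sorties at rate $a$ and finds area $1$ occupied with probability at most $a$. Up to the same errors, its expected gain per sortie is at least
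$$(1-a)(u_1-u_N)-ac=\frac{c(\overline\eta-\eta)}{1+\eta}>0.$$
Hence $\mathbb EG^*\ge b_2L(1-q)$ for all large $L$, with $b_2>0$.

Both $|G|$ and $|G^*|$ are at most a constant times the number of sorties in the window, whose second moment is $O(L^2)$. By the Cauchy–Schwarz inequality,
$$0\ge\mathbb EG\ge b_2L(1-q)-b_3L\sqrt q.$$
So $q\ge q_0$ for some $q_0>0$ that does not depend on $L$.

Choose $L$ so large that, in any window, the probability that some OCG makes no sortie is at most $q_0/4$. Then every window after the first contains a collision, takeover or move with probability at least $q_0/2$. Lemmas B.1 and A.1(ii) give
$$\frac{q_0}{2}\Big(\frac tL-2\Big)\le\mathbb E[C+T+Y]\le b_4\big(1+(1+xe^x)\,\mathbb EC+Nte^{-\eta x}\big).$$
Choosing $x$ with $b_4Ne^{-\eta x}\le q_0/(4L)$ proves the claim. ∎

**Public sorties.** The two continuations in Lemma A.1 contain the same sorties, so all the arguments above remain valid when sorties are observed.

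To extend the second part, use the alternative order only when at least $y$ time units of the window have passed and nobody has landed in area $1$ during the last $y$ units. If area $1$ is nobody's home in the fictitious play, the gain is positive. Otherwise, the stationary probability that there was no such landing and that area $1$ is occupied equals $ae^{-y}$. The probability that there was no such landing and that it is vacant is at least $ae^{-y}\int_0^ye^{-(\eta-1)s}\,ds$. If $\eta<\overline\eta+1$, this integral exceeds $1/\overline\eta$ for large $y$. The expected gain is again positive, and the rest of the proof is unchanged.

### C. Proof of Proposition 2

In Sections C and D we have $M=N$, so the number of vacant areas equals the number of absent OCGs. Let $\Gamma$ be the expected discounted number of an OCG's sorties, counted from and including the current one:
$$\Gamma=\Big(1-\frac{\eta}{(1+r)(\eta+r)}\Big)^{-1}=1+\frac{\eta}{r(1+r+\eta)}\le1+\frac1r.$$
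For myopic OCGs set $\Gamma=1$.

**Lemma C.1.** *Consider a sortie in an equilibrium, and let $\mathcal F$ be the OCG's information. Let the equilibrium order land in $\ell$ after $K$ collisions. Let any $\mathcal F$-measurable alternative order land in $\ell'$ after $K'$ collisions. Then, almost surely,*
$$\mathbb E\big[\Gamma(u_\ell-u_{\ell'})-c(K-K')+Bc\,\mathbf 1\{\ell\ne\ell'\}\,\big|\,\mathcal F\big]\ge0.\tag{1}$$

*Proof.* For myopic OCGs this is the definition of equilibrium. Let $r<\infty$. The OCG can use the alternative order once, and afterwards follow its strategy as if it had used the equilibrium order and landed in $\ell'$. Run both plays with the same clocks. If $\ell'=\ell$, they coincide from then on, because rivals do not observe the OCG's collisions.

Suppose $\ell'\ne\ell$. Condition on the whole history so far, and measure time from the current sortie. If no rival is absent at any moment of one of the OCG's absences, its home is the only vacant area when it returns. So it keeps landing in $\ell$ in one play and in $\ell'$ in the other before time $\tau$, the end of its first absence that overlaps with a rival's.

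The OCG departs at rate at most $1$. If it departs at time $s$, a given rival is absent at $s$ with probability at most $1/\eta+e^{-\eta s}$. A rival in the city leaves before the OCG returns with probability at most $1/\eta$. Thus
$$\mathbb Ee^{-r\tau}\le N\int_0^\infty e^{-rs}\Big(\frac2\eta+e^{-\eta s}\Big)ds\le\frac{2N}{\eta}\Big(1+\frac1r\Big).$$

The expected difference in discounted revenue is within $2(u_1-u_N)\Gamma\,\mathbb Ee^{-r\tau}$ of $\Gamma(u_\ell-u_{\ell'})$. The expected discounted costs of future collisions differ by at most $Nc(\Gamma-1)\le Nc/r$. These two errors sum to at most $Bc$. So if (1) failed on an event of positive probability, deviating on that event would be profitable. ∎

Fix the area $m$, and put
$$\alpha=\frac{\Gamma(u_1-u_m)}c+B,\qquad\beta=\frac{\Gamma(u_m-u_N)}c+B.$$
The hypothesis of Proposition 2 implies
$$\eta-\alpha-9N>\sqrt{2N\eta},\qquad\eta-\beta-2N>\sqrt{2N\eta}.\tag{2}$$

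A *tenure* begins when an OCG that does not claim $m$ lands there, or at time $0$ if $m$ is occupied. It lasts as long as that OCG, the *tenant*, occupies or claims $m$. It ends in a takeover or in an *abandonment*, which is a sortie in which the tenant lands elsewhere.

Let $S$ count tenures, $A$ abandonments, and $X$ the collisions that tenants suffer in their sorties. Once occupied, $m$ can become unclaimed only through an abandonment, so
$$T_m\le S\le T_m+A+1.$$

**Step 1: abandonments bound tenures.** At every sortie of an OCG whose home is not $m$, including OCGs without a home, apply (1) with $m$ moved to the end of the order. The expression inside the expectation is:

- zero, if the original order does not reach $m$;
- $-c$, if it collides in $m$;
- at most $c(\beta+N-1)$, if it lands in $m$, which starts a tenure.

OCGs whose home is $m$ collide there at most $T_m\le S$ times. Therefore
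$$\mathbb EC_m\le(\beta+N)\,\mathbb ES.\tag{3}$$
By Lemma A.1, $\mathbb ES\le(\beta+N)\mathbb ES/(\eta-1)+\mathbb EA+1$. This implies
$$(\eta-\beta-2N)\,\mathbb ES\le\eta\,(\mathbb EA+1).\tag{4}$$

**Step 2: the tenant's collisions.** At every sortie of an OCG whose home is $m$, apply (1) with $m$ moved to the front. If $m$ is occupied, the landing is unchanged and the expression is at most $c$. If $m$ is vacant, it is at most $c\alpha\mathbf 1\{\ell\ne m\}-cK$.

Each of these sorties that is not made by the tenant follows a separate takeover in $m$. It can find $m$ vacant only if the OCG that took over left before the victim's sortie. Given the takeover, this has probability $1/(1+\eta)$. Since $\alpha<\eta$,
$$\mathbb EX\le\alpha\,\mathbb EA+\Big(1+\frac{\alpha}{1+\eta}\Big)\mathbb ET_m\le\alpha\,\mathbb EA+2\,\mathbb ES.\tag{5}$$

**Step 3: abandonments require collisions.** We show that, for arbitrary strategies,
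$$(\eta-9N)\,\mathbb EA\le\mathbb EX+N\,\mathbb ES.\tag{6}$$
Write $n=N-1$. Call a moment of a tenure *full* if all $n$ rivals of the tenant are in the city. At a full moment, they occupy exactly the areas other than $m$. We distinguish three kinds of abandonment.

*(a) The tenant takes over another area.* By the variant in Lemma A.1(i), the expected number of these is at most $\mathbb EX/(\eta-1)$.

*(b) The tenure has had no full moment.* While the number $z$ of absent rivals is positive, its drift is $n-z-\eta z\le-(\eta-N)$. So the expected time from the start of a tenure until $z=0$ is at most $N/(\eta-N)$. The tenant must depart within this time, and it departs at rate $1$ independently of the rivals' clocks. A tenure has at most one abandonment. The expected number of this kind is therefore at most $N\,\mathbb ES/(\eta-N)$.

*(c) The tenant lands in an unclaimed area, and the tenure has had a full moment.* Fix the tenant $i$ and the time $v$ of the sortie. Two areas are vacant just before $v$, so some rival is absent. Hence the last full period ended with a rival's departure at some time $s<v$.

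Condition on a history before $s$ in which $i$ is the tenant and all rivals are in the city. Condition also on $i$'s clock, with $i$ absent just before $v$. In the *frozen* continuation, no rival leaves before $v$. It has probability $e^{-n(v-s)}$, and in it $i$ always lands in $m$. Let $J$ be the set of areas that $i$ would then place before $m$ at time $v$. This set is determined by the conditioning. In the frozen continuation, a sortie at $v$ brings $|J|$ collisions.

Now take any continuation in which the tenure lasts until $v$. All sorties of $i$ in $(s,v)$ land in $m$, and an order and a landing determine everything that $i$ observes in a sortie. By induction on these sorties, $i$ has the same private history as in the frozen continuation. It therefore uses the same order at $v$, and an abandonment must land in some $j\in J$.

For $j$ to be unclaimed, the rival that occupied it just before $s$ must have departed. There must also have been at least two departures of rivals in $[s,v)$. Indeed, after a single departure, that rival is absent throughout $(s,v)$ and still claims its area.

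Let $z(x)$ be the number of absent rivals at time $s+x$, and let $y(x)$ be the number of their departures in $[s,s+x]$. Thus $z(0)=y(0)=1$. Put
$$f(x)=\mathbb E\big[y(x);\ y(x)\ge2,\ z>0\text{ on }[0,x]\big].$$
The first departure occurs at rate $n$. By symmetry, given the paths of $z$ and $y$, a given rival is among those that departed with probability at most $y/n$. So the conditional density in $s$ of an abandonment of kind (c) is at most $|J|f(v-s)$. Comparing with the frozen continuation and applying the rate formula, the expected number of these abandonments is at most
$$\mathbb EX\int_0^\infty e^{nx}f(x)\,dx.$$

It remains to bound the integral. A second departure occurs at time $x$, before the first rival returns, with density $(n-1)e^{-(\eta+n-1)x}$. Weighted by $e^{nx}$, this integrates to $(n-1)/(\eta-1)$. The process then restarts from $z=y=2$. For $\varphi=zy$ and $1\le z\le y$, its generator $\mathcal L$ satisfies
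$$\mathcal L\varphi+n\varphi=(n-z)(z+y+1)-(\eta-n)zy\le-(\eta-4n)\,y.$$
Since $\varphi\ge0$, Dynkin's formula and monotone convergence show that, from $(2,2)$, the expected integral of $e^{nx}y(x)$ until $z=0$ is at most $4/(\eta-4n)$. As $\eta>9N$,
$$\int_0^\infty e^{nx}f(x)\,dx\le\frac{4(n-1)}{(\eta-1)(\eta-4n)}\le\frac{8N}{\eta(\eta-1)}.$$
Adding the three kinds and using $(1+8N/\eta)(\eta-9N)\le\eta-1$ proves (6).

**Step 4: conclusion.** Inequalities (5) and (6) give
$$(\eta-\alpha-9N)\,\mathbb EA\le(N+2)\,\mathbb ES\le2N\,\mathbb ES.$$
Substituting into (4),
$$\Big(\eta-\beta-2N-\frac{2N\eta}{\eta-\alpha-9N}\Big)\mathbb ES\le\eta.$$
The bracket is positive by (2). So $\mathbb ES$ and $\mathbb EA$ are bounded uniformly in $t$ and over equilibria. By (3) and (5), so are $\mathbb EC_m$ and $\mathbb EX$. All four counts are thus almost surely finite over all time.

Area $m$ is occupied whenever all OCGs are in the city, which happens at arbitrarily late times. Hence there is a last tenure, and it never ends. After the last collision in $m$, no rival visits $m$ during this tenure. After the tenant's last collision, it visits no other area. ∎

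### D. Proofs of Propositions 3 and 4

Assume (R). Then $\overline\eta/\eta$ is constant, so $B=O(1)$. Also $\Gamma\to1+1/r$. All error terms below are uniform over initial distributions, equilibria and histories.

Call a sortie *ordinary* if it is not the OCG's first, the preceding stay lasted at least $\eta^{-1/2}$, and the absence just ended lasted at most $\eta^{-3/4}$.

**Lemma D.1.** *For large $\eta$, almost surely at every ordinary sortie, the areas placed before the home $h$ are exactly the richer areas linked to $h$.*

*Proof.* Let the sortie occur at time $v$, and let $W$ be the set of areas vacant just before $v$. Condition on the whole history through the OCG's previous sortie and on its own clock. This includes everything it knows. From that sortie onward, the rivals' clocks are independent Markov chains.

Put $v'=v-2\eta^{-3/4}$. For large $\eta$, at time $v'$ the OCG has been in $h$ for at least $\eta^{-1/2}/2$. So at each of the times $v'$ and $v$, each rival is absent with probability $(1+o(1))/\eta$. In particular,
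$$\mathbb P(|W|\ge2)\le\frac{N-1+o(1)}{\eta}.\tag{7}$$

With probability $1-o(1)$, the rivals fill all areas other than $h$ at time $v'$. Given this, none of them leaves before $v$ with probability $1-o(1)$. Given the same event, for each $j\ne h$, the probability that the occupant of $j$ leaves and remains absent until $v$ while the other rivals stay is at least
$$e^{-2N\eta^{-3/4}}\int_0^{2\eta^{-3/4}}e^{-\eta x}\,dx=\frac{1-o(1)}{\eta}.$$
Together with (7), this shows that $\mathbb P(W=\{h\})=1-o(1)$ and $\mathbb P(W=\{h,j\})=(1+o(1))/\eta$ for each $j\ne h$. All other sets with at least two elements have total probability $o(1/\eta)$.

Let the equilibrium order place the set $J$ before $h$, and let an alternative place $J'$ before $h$. Both land in the same area when $|W|=1$. Hence $\mathbb P(\ell\ne\ell')=O(1/\eta)$ and
$$\eta\,\mathbb E[u_\ell-u_{\ell'}]=\sum_{j\in J}(u_j-u_h)-\sum_{j\in J'}(u_j-u_h)+o(1).$$
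Also $\mathbb E[K-K']=|J|-|J'|+o(1)$. Multiplying (1) by $\eta$ gives $\Psi(J)\ge\Psi(J')-o(1)$, where
$$\Psi(J)=\sum_{j\in J}\Big[\Big(1+\frac1r\Big)(u_j-u_h)-\kappa\Big].$$
By (R), no summand is zero. So the set of richer areas linked to $h$ is the unique maximizer of $\Psi$, by a margin that does not depend on $\eta$. Taking it as $J'$ proves the lemma. ∎

*Proof of Proposition 3.* If $d_m=0$, then $\eta_m/\eta$ is a constant smaller than $1$. Proposition 2 therefore applies for large $\eta$.

Suppose $m$ is linked to $j$. Given any history up to an integer time $k$, the following sequence has probability at least some $p(\eta)>0$:

1. Every OCG makes a sortie in $[k,k+1]$ and is in the city throughout $[k+1,k+2]$.
2. During $[k+2,k+3]$, the occupants of $m$ and $j$ both leave and then both return, while all others stay.
3. The one from the poorer area returns first, within $\eta^{-3/4}$ of leaving.

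That first return is an ordinary sortie at which exactly $m$ and $j$ are vacant. By Lemma D.1, it lands in the richer of the two. The other OCG must then land in the poorer one, so $m$ changes hands. By the conditional Borel–Cantelli lemma, this almost surely happens infinitely often. ∎

*Proof of Proposition 4.* All rates below are long-run expected rates. Every area is occupied whenever all OCGs are in the city, which is a fraction $1-O(1/\eta)$ of the time. So departures from each area $h$, landings in $h$ and sorties from home $h$ all occur at rate $1-o(1)$.

*Violence.* Consider the sorties that are not ordinary, or that end an absence overlapping with a rival's. They are determined by the clocks alone and occur at rate $o(1)$. Each contributes at most one collision in $m$. At every other sortie, only the home is vacant. By Lemma D.1, such a sortie collides in $m$ exactly when its home is one of the $d_m^-$ poorer areas linked to $m$. Thus $V_m=d_m^-+o(1)$.

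*Streaks.* Call a maximal interval in which some OCG is absent an *episode*. Episodes are separated by independent exponential periods of rate $N$, in which the city is full. Within an episode, each jump in the number of absent OCGs is upward with probability at most $N/\eta$. So episodes with three or more absences contain $O(\eta^{-2})$ sorties per unit of time. Episodes with one absence change nothing.

Now consider episodes with exactly two absences. For each ordered pair of distinct areas $(h,j)$, those in which the occupants of $h$ and $j$ leave and the former returns first occur at rate $(1+o(1))/\eta$. First sorties aside, this return is ordinary unless the preceding full period was shorter than $\eta^{-1/2}$ or the episode lasts longer than $\eta^{-3/4}$. These exceptions have conditional probability $o(1)$.

By Lemma D.1, outside the exceptions the two OCGs exchange areas if $j$ is richer than $h$ and linked to it. Otherwise both return home. Hence $m$ changes hands at rate $(d_m+o(1))/\eta$, which gives the formula for $d_m\ge1$. If $d_m=0$, every change of hands starts a tenure, and $\mathbb ES$ is bounded by Section C. So $R_m=\infty$. ∎

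### E. Existence of equilibrium

**Lemma E.1.** *In the model of Subsection 3.1, suppose that the initial state takes finitely many values, apart from independent private randomization devices. Then an equilibrium exists for every $r\in(0,\infty]$.*

*Proof.* We use the following consequence of the fixed point theorem of Glicksberg (1952). A game with finitely many players has a Nash equilibrium if its strategy sets are nonempty compact convex subsets of locally convex Hausdorff spaces, and each payoff is continuous and is affine in the player's own strategy. The continuity argument follows Milgrom and Weber (1985).

A private history $H$ of OCG $i$ at a sortie consists of its initial type, the jump times of its clock, and its past orders and landings. Represent a randomized strategy by its *plan* $x_i(H,\pi)$, the product of the probabilities of choosing the orders recorded in $H$ and then the order $\pi$. As functions of the type and jump times, plans lie in a countable product of $L^\infty$ spaces. They are characterized by nonnegativity and by the linear constraints that $\sum_\pi x_i(H,\pi)$ equals the value of the plan at the preceding choice, or $1$ at the first sortie. So they form a convex, metrizable, weak* compact set.

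Given the initial state, the clocks are independent. Truncating time and the number of jumps changes a discounted payoff by a uniformly small amount. The truncated payoff is a finite sum of integrals $\int g\prod_ix_i$ against a product measure, where $g$ is bounded and $x_i$ depends only on the clock of $i$. Approximating $g$ in $L^1$ by sums of products shows that these integrals are jointly weak* continuous. They are also affine in each plan. This settles the case $r<\infty$.

For $r=\infty$, let $G(H,\pi)$ be the expectation, given the type and jump times in $H$, of the payoff of $\pi$ times the indicator that the orders in $H$ produce the landings in $H$. It depends only on the rivals' plans, and continuously so by the same argument. Define the regret
$$L_i=\sum_{k\ge1}2^{-k}\,\mathbb E\sum_{H,\pi}x_i(H,\pi)\Big[\max_{\pi'}G(H,\pi')-G(H,\pi)\Big].$$
Here the expectation is over the type and the jump times up to the $k$-th sortie. The inner sum is over the finitely many possible orders and landings.

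The $k$-th expectation is the expected regret at the $k$-th sortie, so it is uniformly bounded. By bounded convergence, $L_i$ is jointly continuous. It is affine in $x_i$, and its minimum over $x_i$ is zero. A Nash equilibrium of the game with payoffs $-L_i$ is therefore a myopic equilibrium. ∎

## References

Allen, D. W. (2002). The rhino's horn: Incomplete property rights and the optimal value of an asset. *Journal of Legal Studies*, 31(S2).

Boursier, E. and Perchet, V. (2020). Selfish robustness and equilibria in multi-player bandits. *Conference on Learning Theory*. arXiv:2002.01197.

Campana, P., Giovannetti, A., Pin, P., and Rozzi, R. (2025). Criminal property rights suppress violence in urban drug markets: Theory and evidence from Merseyside, U.K. arXiv:2508.02561.

Cigler, L. and Faltings, B. (2013). Decentralized anti-coordination through multi-agent learning. *Journal of Artificial Intelligence Research*, 47.

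Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society*, 3(1).

Grossman, H. I. (2001). The creation of effective property rights. *American Economic Review*, 91(2).

Hafer, C. (2006). On the origins of property rights: Conflict and production in the state of nature. *Review of Economic Studies*, 73(1).

Hanaki, N., Kirman, A., and Marsili, M. (2011). Born under a lucky star? *Journal of Economic Behavior & Organization*, 77(3).

Hirshleifer, J. (1995). Anarchy and its breakdown. *Journal of Political Economy*, 103(1).

Kajii, A. and Morris, S. (1997). The robustness of equilibria to incomplete information. *Econometrica*, 65(6).

Lagunoff, R. and Matsui, A. (1997). Asynchronous choice in repeated coordination games. *Econometrica*, 65(6).

Maynard Smith, J. and Parker, G. A. (1976). The logic of asymmetric contests. *Animal Behaviour*, 24(1).

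Milgrom, P. R. and Weber, R. J. (1985). Distributional strategies for games with incomplete information. *Mathematics of Operations Research*, 10(4).

Schelling, T. C. (1971). What is the business of organized crime? *Journal of Public Law*, 20(1).

Skaperdas, S. and Syropoulos, C. (1996). Can the shadow of the future harm cooperation? *Journal of Economic Behavior & Organization*, 29(3).

Zeng, L. and Alpern, S. (2026). Accelerating network-agent dispersion: Territorial behavior and directionally biased lazy random walks. arXiv:2606.19294.
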